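# Serving the Straggler: A Sharp Uniqueness Threshold for RIS-Assisted Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive over-the-air federated learning (OTA-FL), a device meets its power budget by taking more local steps, and a reconfigurable intelligent surface (RIS) is steered toward the device that took the most steps in the previous round. The model thus decides who gets the surface, and the surface decides who moves the model. This paper asks whether this feedback loop has a single outcome. We consider the power-limited regime with contracting local training, a noisy uplink and imperfect channel estimates. Under Rayleigh fading, suppose that the surface adds the same mean received amplitude to whichever device it serves. We prove that the model then converges almost surely to a unique self-weighted geometric median of the local minimizers, for every network size and surface size. This case is critical in two ways. First, any inequality between the added amplitudes allows two different limits, each reached with positive probability, even for quadratic losses. Second, so does any milder Weibull fading, of shape $\gamma>2$, once the amplitude gain of the surface is large. The worst-case threshold on that gain is exactly $\big(\frac{\gamma+2}{\gamma-2}\big)^2$. We also identify the fairness criterion that the rule implements, and give a modified rule whose limit is always unique.

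## I. Introduction

Federated learning (FL) [1] trains one model on data held by many devices. In OTA-FL the devices transmit simultaneously and the channel adds their updates. Each device must invert its own channel, which is expensive in a deep fade. In [2], computation is used to cover this cost. The update is divided by the number of local steps, as in [3], and that number is chosen to meet the power constraint.

Mao and Yener [4], [5] combine this rule with an RIS. Their algorithm, ROAR-Fed, configures the surface in each round for the device that used the most local steps in the preceding round. We call that device the *straggler*. Reference [5] bounds the gradient norm up to several error terms, and argues informally that the selection is fair under i.i.d. block fading. The bound does not use the selection rule, and it does not say whether the model has a limit.

The rule can cause positive feedback. Devices far from the current model straggle more often, so they are served more often and pull harder. A step toward a distant device can shorten the other devices' distances by a larger proportion, which gives the distant device an even larger share of the surface. We therefore ask: *do the data and the channel statistics determine the learned model, or can chance decide it?*

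Several works study biased participation. In [6], truncated channel inversion is shown to minimize a reweighted objective, with weights that do not depend on the model. Reference [7] seeks unbiased convergence under energy constraints by letting devices train from stale models. In [8], participation follows a Markov chain that forbids quick reselection, but the chain does not depend on the model. Reference [9] bounds the bias of loss-based selection. It is also known that limiting update norms shifts the fixed point of FL [10], and that unit steps toward independently sampled points find their geometric median [11].

The closest general theory is performative prediction [12], and in particular its Markovian version [13]. There, uniqueness and convergence are proved when the sensitivity of the sampling law to the model is below the ratio of strong convexity to smoothness. That condition is unavailable here, because the effective losses are distances, which are neither smooth nor strongly convex. Moreover, the feedback grows without bound with the surface. We replace the small-sensitivity condition by a structural property of the straggler process. Our contributions are as follows.

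- We solve the straggler chain in closed form for any number $m$ of devices and any number $N$ of RIS elements.
- We prove almost sure convergence to a unique limit under a condition on the channel alone. For Rayleigh fading, the condition places no restriction on $m$, $N$, the dimension or the degree of heterogeneity.
- We show that both parts of the condition are sharp, including its constant.
- We locate the limit. It moves from the geometric median to the minimizer of the *cubed* distances as $N$ passes $m^2$. A modified rule approaches max-min fairness instead.

Section II gives the model and Section III derives its dynamics. Section IV contains the main results, Section V the extension, and Section VI the conclusion. Proofs are in Appendices A–E.

## II. System Model

### A. Federated Learning Model

A parameter server (PS) and $m$ devices train $\mathbf w\in\mathbb R^q$ for the objective $F=\sum_i\alpha_iF_i$, where $\alpha_i>0$ is the data share of device $i$. In round $t$, each device receives $\mathbf w_t$ without error and runs gradient descent with a fixed learning rate:
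$$\mathbf w^i_{t,0}=\mathbf w_t,\qquad \mathbf w^i_{t,k+1}=\mathbf w^i_{t,k}-\eta\nabla F_i(\mathbf w^i_{t,k}).$$
Let $\mathbf a_i$ minimize $F_i$. Write $d_i(\mathbf w)=\|\mathbf w-\mathbf a_i\|$ and $\mathbf u_i(\mathbf w)=(\mathbf w-\mathbf a_i)/d_i(\mathbf w)$, with $\mathbf u_i(\mathbf a_i)=\mathbf 0$.

**Assumption 1** (Local Training). The points $\mathbf a_1,\dots,\mathbf a_m$ do not lie on one line. For some $\rho\in(0,1)$, we have $\|\mathbf w^i_{t,k}-\mathbf a_i\|\le\rho^k d_i(\mathbf w_t)$ for all $i,t,k$.

For small $\eta$, the contraction holds for smooth strongly convex losses. It also holds for smooth non-convex losses with $\langle\nabla F_i(\mathbf w),\mathbf w-\mathbf a_i\rangle\ge\mu_0d_i(\mathbf w)^2$, where $\mu_0>0$.

### B. RIS-Assisted Communication Model

As in [5], the uplink gain of device $i$ is
$$h^i_t=h^i_{UB,t}+(\mathbf h^i_{UR,t})^H\mathbf\Theta_t\mathbf h_{RB,t},$$
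where $\mathbf\Theta_t$ is the diagonal phase matrix. Fading is independent across rounds, and the gains have bounded conditional second moments. The device knows only $\hat h^i_t$, the conditional mean of $h^i_t$ given the channel estimates. Let $H^i_t=|\hat h^i_t|>0$.

In round $t$ the RIS *serves* one device $s_t$, meaning that its phases maximize $H_t^{s_t}$. We write $\mathbb E_t$ for expectation given the past, which includes $\mathbf w_t$ and $s_t$.

**Assumption 2** (Fading of Shape $\gamma\ge1$). Given the past and $s_t=s$,
$$H^i_t=\nu_i\Lambda Y_i^{1/\gamma}.$$
Here $\nu_i>0$ is a constant and $\Lambda>0$ is a common factor with a fixed law. The $Y_i$ with $i\ne s$ are i.i.d. unit exponentials, independent of $(\Lambda,Y_s)$. The law of $(\Lambda,Y_s)$ depends only on $s$, and $e^y\,\mathbb P(Y_s>y\mid\Lambda)$ is nondecreasing for $y\ge0$.

Unserved devices thus see Weibull fading, which is Rayleigh fading for $\gamma=2$ and is milder for larger $\gamma$. The last requirement says that service improves the channel in the hazard-rate order. A physical RIS has this property exactly.

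**Lemma 1.** *Let the estimates $\hat h^i_{UB}\sim\mathcal{CN}(0,\sigma_{UB,i}^2)$, $\hat{\mathbf h}^i_{UR}\sim\mathcal{CN}(\mathbf 0,\sigma_{UR,i}^2\mathbf I_N)$ and $\hat{\mathbf h}_{RB}\neq\mathbf 0$ be independent. Suppose that $\|\hat{\mathbf h}_{RB}\|$ is constant, or that $\sigma_{UB,i}/\sigma_{UR,i}$ does not depend on $i$. Then Assumption 2 holds with $\gamma=2$ for every $N$.*

*Proof.* See Appendix A. ∎

Let $P_i$ be the power budget of device $i$. We define its *baseline* $b_i>0$ and its *boost* $\Gamma_i\ge0$ by
$$\sqrt{P_i}\,\mathbb E_tH^i_t=b_i+\Gamma_i\mathbf 1\{s_t=i\}.\tag{1}$$

The *reference network* is the case of Lemma 1 with identical links and budgets, blocked direct paths, and a line-of-sight RIS–PS link whose entries have equal moduli. There, $\Gamma_i/b_i=\sqrt N-1$.

## III. Joint Communication and Learning Dynamics

### A. Power Control and Local Steps

The PS uses a deterministic nondecreasing scaling factor $\beta_t>0$. References [2], [5] choose the number of local steps to satisfy the power constraint, and we take the smallest feasible number. One round is then
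$$\tau^i_t=\min\{k\ge1:\ \beta_t\alpha_i\|\mathbf w^i_{t,k}-\mathbf w_t\|\le k\sqrt{P_i}H^i_t\},\tag{2}$$
$$\mathbf x^i_t=\frac{\beta_t\alpha_i}{\tau^i_t\hat h^i_t}\big(\mathbf w^i_{t,\tau^i_t}-\mathbf w_t\big),\qquad \mathbf w_{t+1}=\mathbf w_t+\frac1{\beta_t}\Big(\operatorname{Re}\sum_ih^i_t\mathbf x^i_t+\mathbf z_t\Big),\tag{3}$$
$$s_{t+1}\in\arg\max_i\tau^i_t.\tag{4}$$
The noise $\mathbf z_t\sim\mathcal N(\mathbf 0,\sigma_c^2\mathbf I)$ is independent of everything else, with $\sigma_c>0$. Ties are broken arbitrarily. By construction, $\|\mathbf x_t^i\|^2\le P_i$. We do not impose the auxiliary lower bound on the channel gains used in the analysis of [5].

To remove the channel noise, $\beta_t$ must grow. We use the standard condition
$$\sum_t\beta_t^{-1}=\infty,\qquad\sum_t\beta_t^{-2}<\infty.\tag{5}$$
Since $\eta$ is fixed, the power constraint becomes binding. This is the power-limited regime.

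Below, $C$ and $\mu$ denote positive constants that do not depend on $t$ or on the sequence $(\beta_t)$. Set
$$\epsilon_t=\frac1{\beta_t},\qquad S^i_t=\frac{\beta_t\alpha_id_i(\mathbf w_t)}{\sqrt{P_i}H^i_t},\qquad\mathbf U^i_t=-\frac{\hat h^i_t\mathbf x^i_t}{\sqrt{P_i}H^i_t}\in\mathbb R^q .$$

**Lemma 2.** *Under Assumption 1, $\|\mathbf U^i_t\|\le1$ and $|\tau^i_t-S^i_t|\le K:=1/(1-\rho)$. Moreover,*
$$d_i(\mathbf w_t)\,\|\mathbf U^i_t-\mathbf u_i(\mathbf w_t)\|+\|\mathbf w^i_{t,\tau^i_t}-\mathbf a_i\|\le C\epsilon_tH^i_t.\tag{6}$$

*Proof.* See Appendix A. ∎

Each device therefore pulls the model toward its own minimizer with strength close to $\sqrt{P_i}H^i_t$. Its distance and its data share affect only how long it computes.

### B. Device Selection

By Lemma 2, the straggler is essentially the maximizer of $S_t^i$. Define
$$\chi_i(\mathbf w)=\Big(\frac{\alpha_id_i(\mathbf w)}{\sqrt{P_i}\nu_i}\Big)^\gamma,\qquad p_i=\frac{\chi_i}{\sum_j\chi_j},$$
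$$M_s(p)=\int_0^\infty e^{-(1-p)y}\,\mathbb P(Y_s>py)\,dy,\qquad 0\le p<1,$$
where $Y_s$ has the law of device $s$ when it is served.

**Lemma 3.** *Under Assumption 2, the following hold.*

*(i) Given $\mathbf w_t=\mathbf w$ and $s_t=s$, the law $\Pi_{\mathbf w}(s,\cdot)$ of $\arg\max_iS_t^i$ satisfies $\Pi_{\mathbf w}(s,j)=M_s(p_s)p_j$ for $j\ne s$. This kernel has the stationary distribution*
$$\pi_i(\mathbf w)=\frac{p_i/M_i(p_i)}{\sum_jp_j/M_j(p_j)}.\tag{7}$$

*(ii) On $(0,1)$, we have $1\le M_s(p)\le\frac1{1-p}$ and $0\le\frac{M_s'(p)}{M_s(p)}\le\frac1{1-p}$.*

*(iii) Let $\partial_i=\partial/\partial\ln\chi_i$. Where all $\chi_j$ are positive,*
$$\partial_i\pi_s\le0\quad(s\ne i),\qquad\partial_i\pi_i\le\pi_i(1-\pi_i).\tag{8}$$

*Proof.* See Appendix A. ∎

### C. Equilibria

Averaging the pulls over the straggler chain gives the field
$$V(\mathbf w)=\sum_i\omega_i(\mathbf w)\,\partial d_i(\mathbf w),\qquad\omega_i=b_i+\Gamma_i\pi_i .$$
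The subdifferential $\partial d_i$ is $\{\mathbf u_i\}$ away from $\mathbf a_i$ and is the unit ball at $\mathbf a_i$.

We call $\mathbf w^\circ$ an *equilibrium* if $\mathbf 0\in V(\mathbf w^\circ)$, that is, if
$$\mathbf w^\circ=\arg\min_{\mathbf w}\sum_i\big(b_i+\Gamma_i\pi_i(\mathbf w^\circ)\big)\|\mathbf w-\mathbf a_i\|.\tag{9}$$
An equilibrium is a geometric median for the weights that it induces. Because the weights move with the model, convexity of the distances does not by itself give uniqueness.

## IV. Convergence Analysis

### A. A Unique Limit

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$\Gamma_1=\dots=\Gamma_m=\Gamma,\qquad(\gamma-2)_+^2\,\Gamma<8\gamma\min_ib_i.\tag{10}$$
*Then there is exactly one equilibrium $\mathbf w^\circ$. Under (5), the iterates of (2)–(4) converge to $\mathbf w^\circ$ almost surely from every $(\mathbf w_0,s_0)$. For any nondecreasing $(\beta_t)$,*
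$$\min_{t<T}\mathbb E\min\{\|\mathbf w_t-\mathbf w^\circ\|,\|\mathbf w_t-\mathbf w^\circ\|^2\}\le C\,\frac{1+\sum_{t<T}\beta_t^{-2}}{\sum_{t<T}\beta_t^{-1}}.\tag{11}$$

*Proof.* See Appendix B. ∎

Under Rayleigh fading, the second condition in (10) holds for every surface. The constant choice $\beta_t=\sqrt T$ makes (11) of order $T^{-1/2}$. The limit depends on the losses only through their minimizers, so in general it does not minimize $F$. This is consistent with the non-vanishing local update error in the bound of [5].

The proof shows that $V$ is a monotone field. Along any line, the movement of the weights can cancel at most a fraction $\gamma(1-\pi_i)/2$ of the curvature that the boost of device $i$ supplies. Rayleigh fading has the largest shape for which this fraction never exceeds one.

### B. Sharpness

A *link type* specifies $P_i$, $\nu_i$ and the served law in Assumption 2. It therefore determines $b_i$ and $\Gamma_i$. Call a network *bistable* if there are two points such that, under (5) and from every $(\mathbf w_0,s_0)$, each is the limit of $\mathbf w_t$ with positive probability.

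**Theorem 2.** *Let $q\ge2$ and $\eta\in(0,1)$. In each case below, there is a bistable network that satisfies Assumptions 1 and 2, has losses $F_i=\frac12\|\mathbf w-\mathbf a_i\|^2$, and uses only the stated link types.*

*(a) Any $\gamma\ge1$, and any two link types with different boosts.*

*(b) Any single link type with $(\gamma-2)_+^2\Gamma>16\gamma b$.*

*(c) A suitable single link type with prescribed $\gamma,b,\Gamma$, whenever $(\gamma-2)_+^2\Gamma>8\gamma b$.*

*Proof.* See Appendix C. ∎

For Rayleigh fading this gives a complete answer. A collection of link types yields a deterministic limit for all networks built from it *if and only if their boosts are equal*. An arbitrarily small uncompensated difference in path loss can therefore let chance decide the model. In the setting of Lemma 1, equal boosts can be restored by serving the selected device $i$ with probability $\min_j\Gamma_j/\Gamma_i$ and using fixed phases otherwise. The resulting mixture still satisfies Assumption 2.

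For identical links with $\gamma>2$, condition (10) bounds the amplitude gain of the surface:
$$\frac{b+\Gamma}{b}<\Big(\frac{\gamma+2}{\gamma-2}\Big)^2 .$$
By (c), this threshold cannot be raised. By (b), it gives the critical boost of every individual served law to within a factor of two.

### C. The Learned Model

Consider the reference network with $N\ge2$, and put $G=\sqrt N-1$. Each device has weight one in (9), and the surface distributes a further total weight of $G$. Let $\kappa_i=\alpha_i^2/\sum_j\alpha_j^2$, and define
$$\Phi_1=\frac1m\sum_id_i,\qquad\Phi_3=\Big(\sum_i\kappa_id_i^3\Big)^{1/3}.$$
Let $\Delta=\max_{i,j}\|\mathbf a_i-\mathbf a_j\|$ and $\sigma_a^2=\min_{\mathbf w}\sum_i\kappa_id_i(\mathbf w)^2$.

**Corollary 1.** *Let $\delta_1=G/m$ and $\delta_3=m/G+2\max_i\kappa_i\,\Delta^2/\sigma_a^2$. For $k\in\{1,3\}$, if $\delta_k<1$, then*
$$\Phi_k(\mathbf w^\circ)\le\frac{1+\delta_k}{1-\delta_k}\min_{\mathbf w}\Phi_k(\mathbf w).$$

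**Corollary 2.** *Fix the data shares and $m-k$ non-collinear minimizers, and let the other $k\ge1$ minimizers range over $\mathbb R^q$. Then $\mathbf w^\circ$ stays bounded if $2k+G<m$, and it is unbounded if $2k+G>m$.*

*Proof.* See Appendix D. ∎

For $N\ll m^2$, the system learns an approximate geometric median. For $N\gg m^2\gg1$, with comparable data shares and bounded $\Delta/\sigma_a$, it nearly minimizes $\sum_i\alpha_i^2\|\mathbf w-\mathbf a_i\|^3$. This is the fairness criterion that serving the straggler implements. It costs robustness: once $N>(m-1)^2$, a single outlying device can move the model arbitrarily far.

## V. Extension to Max-Min Fairness and Personal Surfaces

The step count mixes a device's distance with its fading. A device can instead report one scalar that measures the distance alone. We replace (4) by
$$s_{t+1}\in\arg\max_i\ \Gamma_i\|\mathbf w^i_{t,\tau^i_t}-\mathbf w_t\|.\tag{12}$$

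**Theorem 3.** *Let Assumption 1 and (5) hold. In place of Assumption 2, assume only (1), with arbitrary $b_i>0$ and $\Gamma_i\ge0$. Under (12), $\mathbf w_t$ converges almost surely to the unique minimizer of*
$$\Phi(\mathbf w)=\sum_ib_id_i(\mathbf w)+\max_i\Gamma_id_i(\mathbf w).$$

*Proof.* See Appendix E. ∎

The function $\Phi$ is a center-median objective of the kind studied in facility location [14]. In the reference network, $G\max_id_i\le\Phi/b\le(m+G)\max_id_i$. The limit therefore minimizes the worst device's distance to within a factor $1+m/G$.

With the personal surfaces of [5], every device is served in every round and the channel law does not depend on a selection. This is the case $\Gamma_i=0$. The global model, toward which the personalized models are regularized, then converges to the geometric median with weights $\sqrt{P_i}\,\mathbb EH^i_t$.

## VI. Conclusion

We have analyzed the feedback created by steering an RIS toward the latest straggler. Equal boosts under Rayleigh fading give a unique limit for every surface. Unequal boosts, or milder Weibull fading with a strong surface, can give two. The results assume contracting local training, an error-free downlink, and a local computation budget that grows with $\beta_t$. Persistent local gradient noise, Rician fading under rule (4), and the case of equality in (10) remain open.

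## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** Condition on $\hat{\mathbf h}_{RB}$ and on the estimates of the served device $s$. These determine the phases. The other $\hat h^i$ are then independent circular Gaussians with variances $\sigma_{UB,i}^2+\sigma_{UR,i}^2\|\hat{\mathbf h}_{RB}\|^2$. In both stated cases, these variances have the form $\nu_i^2\Lambda^2$, with $\Lambda$ a function of $\hat{\mathbf h}_{RB}$.

The optimal phases align all paths of device $s$. Given $\hat{\mathbf h}_{RB}$, we thus have $\sqrt{Y_s}=\sum_nc_n|g_n|$. Here the $g_n$ are i.i.d. $\mathcal{CN}(0,1)$, and $\mathbf c$ is a unit vector with positive entries once zero terms are dropped.

The vector $(|g_n|)_n$ has density $e^{-\|\mathbf r\|^2}\prod_n2(r_n)_+$. Write $\mathbf r=x\mathbf c+\mathbf v$ with $\mathbf v\perp\mathbf c$. Then $Y_s$ has density $e^{-y}Q(y)$, where
$$Q(x^2)=\int_{\mathbf c^\perp}\frac1{2x}\prod_n2(xc_n+v_n)_+\;e^{-\|\mathbf v\|^2}d\mathbf v .$$
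Every $\mathbf v\perp\mathbf c$ has an entry $v_n\le0$, and for this entry $(xc_n+v_n)_+/x$ is nondecreasing in $x$. The remaining factors are also nondecreasing. Hence $Q$ is nondecreasing, and so is
$$e^y\,\mathbb P(Y_s>y\mid\hat{\mathbf h}_{RB})=\int_0^\infty e^{-z}Q(y+z)\,dz.$$
Averaging given $\Lambda$ preserves this property. An analogous factorization is known for maxima of real Gaussians [15]. ∎

**Lemma 2.** Drop the indices. If $d=0$, then $\tau=1$, $S=0$ and $\mathbf U=\mathbf 0$, and the claims hold.

Otherwise let $\mathbf v_k=(\mathbf w-\mathbf w_k)/d$, so that $\|\mathbf v_k-\mathbf u\|\le\rho^k$. Then $\tau$ is the first $k$ with $S\|\mathbf v_k\|\le k$. Also $\mathbf U=S\mathbf v_\tau/\tau$, so $\|\mathbf U\|\le1$.

We use the elementary inequality $k\rho^k\le(K-1)(1-\rho^k)$. Feasibility of $\tau$ gives $S\le\tau/(1-\rho^\tau)$, and hence
$$S\le\tau+K-1\le K\tau,\qquad S\rho^\tau\le K.$$
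If $k=\tau-1\ge1$, infeasibility of $k$ gives $S>k/(1+\rho^k)\ge k-k\rho^k\ge\tau-K$. For $\tau=1$ this lower bound is trivial. Finally,
$$\|\mathbf U-\mathbf u\|\le\frac{|S-\tau|+S\rho^\tau}{\tau}\le\frac{2K^2}S,\qquad\|\mathbf w_\tau-\mathbf a\|\le\frac{Kd}S .$$
Since $d/S=\epsilon\sqrt PH/\alpha$, this proves (6). ∎

**Lemma 3.** (i) Maximizing $S^i$ is the same as minimizing $Y_i/p_i$. For $j\ne s$, the variable $Y_j/p_j$ is exponential with rate $p_j$. It is the smallest with probability
$$\int_0^\infty p_je^{-(1-p_s)y}\,\mathbb P(Y_s>p_sy)\,dy=p_jM_s(p_s).$$
Detailed balance gives (7).

(ii) The integrand of $M_s$ is $e^{-y}\cdot e^{py}\mathbb P(Y_s>py)$. Thus $M_s$ is nondecreasing, with $M_s(0)=1$. A change of variable gives
$$(1-p)M_s(p)=1-\mathbb E\,e^{-Y_s(1-p)/p},\tag{13}$$
which is smooth, nonincreasing and at most one on $(0,1)$. The bounds follow.

(iii) Fix $i$. Put $r_s=p_s/M_s(p_s)$ and $\zeta_s=p_sM_s'(p_s)/M_s(p_s)$. By (ii),
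$$p_s(1-p_s)\le r_s\le p_s,\qquad 0\le\zeta_s\le\frac{p_s}{1-p_s}.$$
We have $\partial_i\ln r_s=(1-\zeta_s)(\mathbf 1\{s=i\}-p_i)$. The numbers $\ell_s=\partial_i\ln r_s+p_i$ therefore satisfy
$$1-p_i\le\ell_i\le1,\qquad0\le\ell_s\le\frac{p_ip_s}{1-p_s}\quad(s\ne i).$$
Moreover, $\partial_i\pi_s=\pi_s(\ell_s-\sum_k\pi_k\ell_k)$. For $s=i$, this is at most $\pi_i(1-\pi_i)$.

For $s\ne i$, we use $r_i\ge p_i(1-p_i)\ge p_ip_s$ to get
$$\frac{\pi_i}{1-\pi_s}=\frac{r_i}{r_i+\sum_{k\ne i,s}r_k}\ge\frac{p_ip_s}{p_ip_s+1-p_i-p_s}=\frac{p_ip_s}{(1-p_i)(1-p_s)}\ge\frac{\ell_s}{\ell_i}.$$
Hence $\ell_s-\sum_k\pi_k\ell_k\le(1-\pi_s)\ell_s-\pi_i\ell_i\le0$. ∎

## Appendix B: Proof of Theorem 1

We first record the regularity of the weights. At every $\mathbf w$, we have $\max_id_i\ge\Delta/2$ and at least two distances are positive. The vector $p$ is homogeneous of degree zero in $(d_i)_i$, and it is locally Lipschitz because $\gamma\ge1$. Hence $p$ is globally Lipschitz in $\mathbf w$.

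Each $p_s$ is below one everywhere and has a limit below one as $\|\mathbf w\|\to\infty$. Thus $\sup_{\mathbf w}p_s<1$. By Lemma 3(ii), $1/M_s(p_s)$ and $\pi_s$ are bounded and globally Lipschitz.

### 1) Monotonicity and uniqueness

Move along a line with unit direction $\mathbf e$ and arc length $\lambda$. Let $c_i=\langle\mathbf u_i,\mathbf e\rangle$ and $\varphi(\lambda)=\sum_i\omega_ic_i$. Away from the minimizers,
$$c_i'=\frac{1-c_i^2}{d_i},\qquad(\ln\chi_i)'=\frac{\gamma c_i}{d_i}.$$
With equal boosts, it follows that
$$\varphi'=\sum_i\frac1{d_i}\Big[(b_i+\Gamma\pi_i)(1-c_i^2)+\gamma\Gamma\sum_sc_ic_s\,\partial_i\pi_s\Big].$$
Since $\sum_s\partial_i\pi_s=0$ and $|c_s|\le1$, (8) gives
$$\sum_sc_ic_s\,\partial_i\pi_s=\sum_{s\ne i}|\partial_i\pi_s|\,(c_i^2-c_ic_s)\ge-\pi_i(1-\pi_i)\,|c_i|(1-|c_i|).$$
We have $|c|(1-|c|)\le(1-c^2)/2$ for $|c|\le1$. Therefore
$$\varphi'\ge\sum_i\frac{1-c_i^2}{d_i}\Big[b_i+\Gamma\pi_i-\frac\gamma2\Gamma\pi_i(1-\pi_i)\Big]\ge\Big[\min_ib_i-\frac{(\gamma-2)_+^2}{8\gamma}\Gamma\Big]\sum_i\frac{1-c_i^2}{d_i},$$
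where the last step minimizes over $\pi_i\ge0$. The final bracket is positive by (10).

The quantity $(1-c_i^2)d_i^2$ is the squared distance from $\mathbf a_i$ to the line. By non-collinearity, the sum of these quantities has a positive lower bound over all lines. Hence $\varphi'\ge\mu$ on any fixed ball.

Where the line meets a minimizer, $\varphi$ jumps upward. At that point, $\langle\mathbf v,\mathbf e\rangle$ lies between the one-sided limits of $\varphi$ for every $\mathbf v\in V$. On each ball we thus obtain
$$\langle\mathbf v-\mathbf v',\mathbf w-\mathbf w'\rangle\ge\mu\|\mathbf w-\mathbf w'\|^2,\qquad\mathbf v\in V(\mathbf w),\ \mathbf v'\in V(\mathbf w').\tag{14}$$
This proves that there is at most one equilibrium.

For existence, map $\mathbf w$ to the minimizer of $\sum_i\omega_i(\mathbf w)d_i(\cdot)$. This function is strictly convex by non-collinearity. Its minimizer depends continuously on $\mathbf w$ and lies in the convex hull of the $\mathbf a_i$. Brouwer's theorem gives an equilibrium in that hull.

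### 2) A drift inequality

This step does not use (10). It follows the Poisson-equation method of [16], with an explicit solution.

Fix a point $\mathbf y$ and $\delta>0$. Put $\theta_i=\min\{1,d_i/\delta\}$ and define
$$f_i(\mathbf w)=d_i(\mathbf w)+\theta_i\langle\mathbf u_i,\mathbf a_i-\mathbf y\rangle-(1-\theta_i)d_i(\mathbf y),\qquad f=\sum_i\omega_if_i .$$
Each $f_i$ is Lipschitz and satisfies $|f_i-d_i|\le d_i(\mathbf y)$. It equals $\langle\mathbf u_i,\mathbf w-\mathbf y\rangle$ if $d_i\ge\delta$ or if $\mathbf a_i=\mathbf y$.

**Claim.** *Let $\mathcal D$ be a closed ball. If the boosts are equal, $\mathcal D=\mathbb R^q$ is also allowed. There is a bounded function $\psi\ge0$ such that $W_t=\frac12\|\mathbf w_t-\mathbf y\|^2+\epsilon_t\psi(\mathbf w_t,s_t)$ satisfies*
$$\mathbb E_tW_{t+1}\le W_t-\epsilon_tf(\mathbf w_t)+C\epsilon_t^2\qquad\text{when }\mathbf w_t\in\mathcal D.\tag{15}$$

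*The model update.* The power constraint gives $\mathbb E_t\|\mathbf w_{t+1}-\mathbf w_t\|^2\le C\epsilon_t^2$. Conditioning first on the estimates gives
$$\mathbb E_t[\mathbf w_{t+1}-\mathbf w_t]=-\epsilon_t\sum_i\sqrt{P_i}\,\mathbb E_t[H^i_t\mathbf U^i_t].$$
Split $\mathbf w_t-\mathbf y=d_i\mathbf u_i+\theta_i(\mathbf a_i-\mathbf y)+(1-\theta_i)(\mathbf a_i-\mathbf y)$. Apply (6) to the first two parts, using $\theta_i\le d_i/\delta$, and apply $\|\mathbf U_t^i\|\le1$ to the third. This gives
$$\langle\mathbf U^i_t,\mathbf w_t-\mathbf y\rangle\ge f_i(\mathbf w_t)-C\epsilon_tH^i_t.$$
By (1),
$$\tfrac12\mathbb E_t\|\mathbf w_{t+1}-\mathbf y\|^2\le\tfrac12\|\mathbf w_t-\mathbf y\|^2-\epsilon_t\Big(\sum_ib_if_i+\Gamma_{s_t}f_{s_t}\Big)(\mathbf w_t)+C\epsilon_t^2.\tag{16}$$

*The selection error.* Suppose that $s_{t+1}$ differs from $\arg\max_iS^i_t$. By Lemma 2, the two largest $S^i_t$ are then within $2K$ of each other. One of them belongs to an unserved device $j$. So $|S^j_t-R_j|\le2K$, where $R_j=\max_{i\ne j}S^i_t$.

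Fix an unserved $j$, and condition on $\Lambda$ and on all $Y_i$ with $i\neq j$. Then
$$S^j_t=A_jY_j^{-1/\gamma},\qquad A_j=\frac{\beta_t\alpha_jd_j}{\sqrt{P_j}\nu_j\Lambda}.$$
For $A_j>0$, its density at $x$ is at most $C\min\{1/A_j,1/x\}$. The event $|S^j_t-R_j|\le2K$ therefore has conditional probability at most $C\min\{1/A_j,1/R_j\}$. The bound $C/R_j$ is trivial when $R_j\le4K$, and it also holds when $A_j=0$.

Choose $l$ with $d_l\ge\Delta/2$. If $j=l$, then $1/A_j\le C\epsilon_t\Lambda$. Otherwise $1/R_j\le1/S^l_t\le C\epsilon_tH^l_t$. Taking expectations and summing over $j$, the law of $s_{t+1}$ is within $C\epsilon_t$ of $\Pi_{\mathbf w_t}(s_t,\cdot)$ in total variation.

*The correction.* Define
$$\phi_s=\frac{\Gamma_sf_s-\sum_j\pi_j\Gamma_jf_j}{M_s(p_s)}.$$
By (7), $\sum_sp_s\phi_s=0$. Hence
$$\phi_s-\sum_j\Pi_{\mathbf w}(s,j)\phi_j=M_s(p_s)\sum_jp_j(\phi_s-\phi_j)=\Gamma_sf_s-\sum_j\pi_j\Gamma_jf_j .$$
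Each $\phi_s$ is bounded and Lipschitz on $\mathcal D$. For $\mathcal D=\mathbb R^q$, this uses the equality of the boosts and the boundedness of $f_s-f_j$.

Set $\psi(\mathbf w,s)=C_0-\phi_s(\operatorname{proj}_{\mathcal D}\mathbf w)$, with $C_0$ large enough that $\psi\ge0$. For $\mathbf w_t\in\mathcal D$, the step bound and the selection estimate give
$$\mathbb E_t\psi(\mathbf w_{t+1},s_{t+1})\le\psi(\mathbf w_t,s_t)+\Big(\Gamma_{s_t}f_{s_t}-\sum_j\pi_j\Gamma_jf_j\Big)(\mathbf w_t)+C\epsilon_t .$$
Multiply by $\epsilon_t$, use $\epsilon_{t+1}\le\epsilon_t$, and add (16). This proves (15).

### 3) Convergence

Take $\mathbf y=\mathbf w^\circ$ and $\mathcal D=\mathbb R^q$. For each minimizer $\mathbf a\ne\mathbf y$, let
$$g_{\mathbf a}(\mathbf w)=\sum_{j:\,\mathbf a_j\ne\mathbf a}\omega_j\langle\mathbf u_j,\mathbf w-\mathbf y\rangle+\sum_{j:\,\mathbf a_j=\mathbf a}\omega_j\big(d_j(\mathbf w)-d_j(\mathbf y)\big).$$
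This function is continuous near $\mathbf a$. Its value at $\mathbf a$ is $\langle\mathbf v,\mathbf a-\mathbf y\rangle$ for some $\mathbf v\in V(\mathbf a)$, which is positive by (14).

Choose $\delta$ so that the closed $\delta$-balls around the distinct points of $\{\mathbf a_1,\dots,\mathbf a_m,\mathbf y\}$ are disjoint, and so that each $g_{\mathbf a}$ is positive on its ball. Three bounds then hold:

- On the ball around a minimizer $\mathbf a\neq\mathbf y$, we have $f\ge g_{\mathbf a}>0$.
- Outside these balls, $f=\langle\sum_i\omega_i\mathbf u_i,\mathbf w-\mathbf y\rangle$, and (14) applies.
- Everywhere, $f\ge\sum_ib_i\|\mathbf w-\mathbf y\|-C$.

Together they give
$$f(\mathbf w)\ge\mu\min\{\|\mathbf w-\mathbf y\|,\|\mathbf w-\mathbf y\|^2\}.$$
Taking expectations in (15) and summing over $t$ proves (11).

For almost sure convergence we use the Robbins–Siegmund theorem [17]. It states that if $X_t,A_t,B_t\ge0$ are adapted, $\mathbb E_tX_{t+1}\le X_t-A_t+B_t$, and $\sum_tB_t<\infty$ almost surely, then almost surely $X_t$ converges and $\sum_tA_t<\infty$.

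Applied to (15), it shows that $\|\mathbf w_t-\mathbf y\|$ converges and that $\sum_t\epsilon_tf(\mathbf w_t)<\infty$. Since $\sum_t\epsilon_t=\infty$, the limit is zero. ∎

## Appendix C: Proof of Theorem 2

### 1) Traps

Call $\mathbf y$ a *trap* if
$$\Big\|\sum_{i:\,\mathbf a_i\ne\mathbf y}\omega_i(\mathbf y)\mathbf u_i(\mathbf y)\Big\|<\sum_{i:\,\mathbf a_i=\mathbf y}b_i .$$
We show that $\mathbf w_t\to\mathbf y$ with positive probability.

For small $\delta$, continuity gives $f\ge\mu\|\mathbf w-\mathbf y\|$ on a ball $\mathcal D$ of some radius $r$ around $\mathbf y$. By (15), the process $X_t=W_t+C\sum_{k\ge t}\epsilon_k^2$ is a nonnegative supermartingale when started at a time $t_0$ and stopped on leaving $\mathcal D$.

Choose $t_0\ge1$ so large that $X_{t_0}\le r^2/4$ on the event $\|\mathbf w_{t_0}-\mathbf y\|\le r/2$. This event has positive probability because the noise is Gaussian. Leaving $\mathcal D$ forces $X_t>r^2/2$, which then has conditional probability at most $1/2$. On the event of never leaving, Robbins–Siegmund applied to the stopped process gives $\mathbf w_t\to\mathbf y$.

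### 2) A failure of monotonicity gives two traps

Start from a *seed* network of at least two devices, possibly collinear. Suppose that two points $\mathbf y,\mathbf y'$, neither a minimizer, satisfy
$$\langle V(\mathbf y),\mathbf e\rangle<\varphi_0<\langle V(\mathbf y'),\mathbf e\rangle,\qquad\mathbf e=\frac{\mathbf y-\mathbf y'}{\|\mathbf y-\mathbf y'\|},\tag{17}$$
for some real $\varphi_0$.

We add devices of one of the seed's link types, with baseline $b$. For the moment give them zero data share, so that they leave $\pi$ unchanged.

Choose an integer $k>|\varphi_0|/b$ and a unit vector $\mathbf n$ with $kb\langle\mathbf n,\mathbf e\rangle=-\varphi_0$. Place $k$ minimizers at $\mathbf y-R\mathbf n$. For large $R$, the resulting field values $\mathbf v$ at $\mathbf y$ and $\mathbf v'$ at $\mathbf y'$ satisfy $\langle\mathbf v,\mathbf e\rangle<0<\langle\mathbf v',\mathbf e\rangle$.

Next, place $l$ minimizers at each of $\mathbf y$ and $\mathbf y'$. Expanding the squares shows that, for large $l$,
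$$\|\mathbf v+lb\,\mathbf e\|<lb,\qquad\|\mathbf v'-lb\,\mathbf e\|<lb .$$
Both points are therefore traps.

By the continuity of (7), they remain traps when the added devices receive small positive shares. Normalizing the shares does not change $p$. The minimizers are non-collinear because $\mathbf n$ is not parallel to $\mathbf e$.

It remains to find, in each case, a seed for which $\varphi(\lambda)=\langle V(\lambda\mathbf e),\mathbf e\rangle$ fails to be nondecreasing.

### 3) Case (a)

Let $\Gamma_1<\Gamma_2$, $\mathbf a_1=-\mathbf e$ and $\mathbf a_2=-2\mathbf e$. For $\lambda>-1$,
$$\varphi(\lambda)=b_1+b_2+\Gamma_2-(\Gamma_2-\Gamma_1)\pi_1(\lambda\mathbf e).$$
We have $\pi_1(\mathbf 0)>0$. As $\lambda\downarrow-1$, we have $p_2\to1$, and (13) gives
$$\frac{\pi_1}{\pi_2}\le\frac{(1-p_2)M_2(p_2)}{p_2}\to0.$$
Hence $\varphi(0)<\varphi(\lambda)$ for $\lambda$ near $-1$, which is (17).

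### 4) Cases (b) and (c)

Place device 1 at unit distance from the origin, with $\langle\mathbf u_1(\mathbf 0),\mathbf e\rangle=c\in(0,1)$. Place $n\ge2$ devices with equal shares at $-R\mathbf e$. Choose the shares so that $p_1(\mathbf 0)$ equals a given $p\in(0,1)$.

At the origin, (7) and Lemma 3(ii) give
$$\frac{\pi_1}{1-\pi_1}=\frac{p\,M\big((1-p)/n\big)}{(1-p)M(p)},$$
$$D:=\partial_1\pi_1=\pi_1(1-\pi_1)\Big[1-p(1-p)\frac{M'(p)}{M(p)}+O(1/n)\Big].$$
Neither quantity depends on $c$ or $R$.

Along the line, $\varphi=(b+\Gamma\pi_1)c_1+nb+\Gamma(1-\pi_1)$, and $\pi_1'(0)=\gamma D(c-1/R)$. Thus
$$\varphi'(0)=(1-c)\big[(b+\Gamma\pi_1)(1+c)-\gamma\Gamma D(c-1/R)\big].$$
This is negative for $c$ near one and large $R$, provided that
$$\Gamma(\gamma D-2\pi_1)>2b.\tag{18}$$
Since (18) is strict, it suffices to verify it in the limit $n\to\infty$.

*Case (b).* In this limit, the odds $\pi_1/(1-\pi_1)$ equal $p/((1-p)M(p))$. They are continuous in $p$, are at least $p$, and tend to zero with $p$. Hence $\pi_1$ takes every value in $(0,1/2)$. Moreover,
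$$D\ge\pi_1(1-\pi_1)(1-p)\ge\pi_1(1-2\pi_1).$$
Choosing $\pi_1=(\gamma-2)/(4\gamma)$ gives $\gamma D-2\pi_1\ge(\gamma-2)^2/(8\gamma)$, and (18) follows.

*Case (c).* Let $\Lambda=1$, and choose $\nu$ to give the baseline $b$. Let the served variable be a unit exponential that is multiplied by $L$ with probability $\xi$, where $\xi(L^{1/\gamma}-1)=\Gamma/b$. This law satisfies Assumption 2 and has boost $\Gamma$.

Its function $M$ equals $1-\xi+\xi\tilde M$, where $\tilde M$ obeys Lemma 3(ii). Hence $M(p)\to1$ and $M'(p)\to0$ as $\xi\to0$. It follows that $\pi_1\to p$ and $D\to p(1-p)$. For $p=(\gamma-2)/(2\gamma)$, we obtain $\gamma D-2\pi_1\to(\gamma-2)^2/(4\gamma)$. Thus (18) holds for small $\xi$. ∎

## Appendix D: Proofs of Corollaries 1 and 2

At the equilibrium, there are $\mathbf v_i\in\partial d_i(\mathbf w^\circ)$ such that
$$\sum_i(1+G\pi_i)\mathbf v_i=\mathbf 0.\tag{19}$$

**Corollary 1.** By (19), the subgradient $\frac1m\sum_i\mathbf v_i$ of $\Phi_1$ has norm at most $\delta_1$. Also $\|\sum_i\pi_i\mathbf v_i\|\le m/G$.

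In the reference network, $p_i=\kappa_id_i^2/\sum_j\kappa_jd_j^2$. Lemma 3 gives $\pi_i\ge p_i(1-p_i)$. Since $\mathbf w^\circ$ lies in the convex hull of the minimizers,
$$\|\pi-p\|_1\le2\sum_ip_i^2\le2\max_i\kappa_i\,\Delta^2/\sigma_a^2 .$$
Now
$$\nabla\Phi_3=\frac{\sum_j\kappa_jd_j^2}{\Phi_3^2}\sum_ip_i\mathbf v_i,$$
and the scalar factor is at most one by the power mean inequality. Hence $\|\nabla\Phi_3(\mathbf w^\circ)\|\le\delta_3$.

For $k\in\{1,3\}$ and any $\mathbf w$, convexity and Minkowski's inequality give
$$\Phi_k(\mathbf w^\circ)-\Phi_k(\mathbf w)\le\delta_k\|\mathbf w^\circ-\mathbf w\|\le\delta_k\big(\Phi_k(\mathbf w^\circ)+\Phi_k(\mathbf w)\big).$$
Rearranging proves the claim. ∎

**Corollary 2.** Suppose that $\|\mathbf w^\circ\|\to\infty$ along a sequence of configurations. The $\mathbf v_i$ of the fixed devices then align, so their terms in (19) sum to a vector of norm at least $m-k-o(1)$. The other terms have total weight at most $k+G$. This forces $2k+G\ge m$.

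Conversely, send the $k$ free minimizers to infinity at a common point, and suppose that $\mathbf w^\circ$ stays bounded. Then $p_j\to0$ for every fixed device $j$. By (13), $M(p)\le\mathbb EY_s/p$. Since $M$ is nondecreasing, $M\le\mathbb EY_s<\infty$, and so $\pi_j\to0$ as well. Equation (19) now forces $k+G\le m-k$. ∎

## Appendix E: Proof of Theorem 3

The function $\Phi$ is coercive and, by non-collinearity, strictly convex. Let $\mathbf y$ be its minimizer.

Inequality (16) used neither Assumption 2 nor the selection rule. Combining it with $f_i\ge d_i-d_i(\mathbf y)$ gives
$$\tfrac12\mathbb E_t\|\mathbf w_{t+1}-\mathbf y\|^2\le\tfrac12\|\mathbf w_t-\mathbf y\|^2-\epsilon_t\big(\Phi(\mathbf w_t)-\Phi(\mathbf y)\big)+\epsilon_tZ_t+C\epsilon_t^2,$$
where $Z_t=\max_i\Gamma_id_i(\mathbf w_t)-\Gamma_{s_t}d_{s_t}(\mathbf w_t)\ge0$.

By (6), the norm reported by device $i$ in round $t-1$ is within $C\epsilon_{t-1}H^i_{t-1}+\|\mathbf w_t-\mathbf w_{t-1}\|$ of $d_i(\mathbf w_t)$. Rule (12) therefore gives $\mathbb EZ_t\le C\epsilon_{t-1}$ for $t\ge1$. Hence $\sum_t\epsilon_tZ_t<\infty$ almost surely.

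By Robbins–Siegmund, $\|\mathbf w_t-\mathbf y\|$ converges and $\liminf_t\Phi(\mathbf w_t)=\Phi(\mathbf y)$. A subsequence of $\mathbf w_t$ thus tends to $\mathbf y$, and so does the whole sequence. ∎
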